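# Training-Free Hard Control of Local Diffusion Models: Conditioning Markov Piano Rolls on Exponentially Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule such as staying in key can hold in most bars and yet hold throughout a piece with exponentially small probability. We study the cost of sampling the data distribution conditioned on such rules, given only an imperfect pretrained denoiser. We consider binary rolls of $L$ bars with $n$ cells each. We assume that the bars form a Markov chain, that the denoiser reads a bar and its two neighbours, that each rule involves two adjacent bars, and that conditioning multiplies the probability of any $k$-bar pattern by at most $Me^{\rho k}$, where $\rho\le1$.

Put $G=10^3nLM/\varepsilon$, and suppose that the mean squared denoiser error per bar is at most $G^{-a}$, with $a\gtrsim1+(\rho^2n)^{1/3}$. Our sampler then reaches total variation distance $\varepsilon$ using $G^{O(1+\rho\sqrt{n/a})}$ denoiser calls and no further training. For $\rho\le n^{-1/2}$, polynomial accuracy and polynomial cost suffice. A black-box lower bound shows that the exponent $\rho\sqrt{n/a}$ is optimal up to logarithmic factors.

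## 1 Introduction

Symbolic music is unforgiving of small errors, since one wrong note can spoil a passage. Zhu et al. (2025) therefore proposed Fine-Grained Guidance (FGG), which projects the predicted piano roll onto a key constraint at every denoising step. Their main theoretical concern is whether this hard control damages the patterns that the model has learned. The proof of their Proposition 1 assumes that the data already satisfy the constraint.

Control is most interesting when the data do not satisfy it. The natural target is then the data distribution conditioned on the rules. This target obeys the user, keeps the relative probabilities of all compliant pieces, and contains no pattern absent from the data distribution. It also makes sense for rules that a coordinatewise projection cannot express, such as "every out-of-key note is resolved by the next bar."

Two obstacles arise. If each of $L$ independent bars complies with probability $e^{-\rho}$, rejection sampling needs $e^{\rho L}$ trials. The compliant pieces also have far less probability than the error of the network, so even exact conditioning of the learned model could return mostly artifacts. We show that both obstacles can be overcome for sequential data and local networks.

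Our contributions are as follows.

- **Methodology.** We denoise even and odd bars alternately. On binary data this needs no special training, and it lets us splice independently generated passages. Dynamic programming then chooses among the splices.
- **Guarantee.** For Markov data, a local denoiser, and local rules of rarity $(M,\rho)$, we sample the conditioned data distribution with the accuracy and cost given in the abstract (Theorem 1). The probability that a whole piece complies does not enter either bound.
- **Optimality.** On the same class, denoiser error $e^{-\lambda}$ can force about $\exp(c\rho\sqrt{n/\lambda})$ calls (Theorem 3). When $G$ is polynomial in $n$ and the error is a sufficiently small inverse polynomial, the threshold for polynomial cost is therefore $\rho\approx n^{-1/2}$, up to logarithms.
- **Unbounded length.** Suppose the denoiser is local and polynomially accurate, and each rule fails with probability below $n^{-1/2}$ by a logarithmic factor. Without any Markov assumption, we enforce every rule at expected cost linear in $L$, while at most doubling local pattern probabilities, up to a small additive error (Theorem 2).

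### 1.1 Related Work

**Controlled Diffusion Models.** Gupta et al. (2024) showed that posterior sampling from accurate scores is cryptographically hard in general, and that under a stronger assumption rejection sampling is essentially optimal. Moitra et al. (2026a,b) give efficient samplers for certain rewards from *exact* scores and leave the effect of score error open. Xun et al. (2025) treat linear measurements under local log-concavity. Guo et al. (2026) impose hard constraints by learning a Doob transform. We know of no earlier training-free result that conditions on general local rules of exponentially small probability, at polynomial cost, from polynomially accurate scores.

**Local and Asynchronous Denoising.** Gottwald et al. (2025), Hu et al. (2025) and Xi (2026) study when local denoisers suffice for unconstrained generation. Hu et al. also represent generation as a circuit of local channels. Chen et al. (2024) and Papa et al. (2026) train networks on position-dependent noise levels. We use a network trained with one noise level across positions. The identity that permits this, Lemma 1, is standard in stochastic localization (El Alaoui and Montanari, 2022).

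**Constrained Sequence Generation.** Pachet and Roy (2011) impose musical constraints on explicit Markov models. Here the transition matrix is unknown and has $2^n$ states. Dynamic programming over pools of sampled states goes back to Neal et al. (2003); see also Kuntz et al. (2022). Theorem 2 applies the algorithm of Moser and Tardos (2010) to the noise.

**Lower Bounds.** Xun and Price (2026) use random codebooks that are informative only in a narrow range of noise levels. We chain such codebooks, using soft covering (Han and Verdú, 1993), and derive the rules from a hash of the chain, in the manner of Fiat and Shamir (1986).

## 2 Background: Local Diffusion Models for Piano Rolls

**Data Representation.** A roll is $X=(X_1,\dots,X_L)$, with $L\ge2$ and law $p$. Each bar $X_u\in\{\pm1\}^n$ records which of its time-pitch cells are on. A "bar" may be any fixed unit of time. For an interval $I$ of bars, $p_I$ denotes the law of $X_I$.

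**Formulation of the Diffusion Model.** An affine change of variables puts the usual forward process in the form
$$Y_t=tX+B_t,$$
where $B$ is a standard Brownian motion and $t$ is the signal-to-noise ratio. Since $\|X\|$ is constant, the Bayes denoiser does not depend on $t$:
$$\mathbb E[X\mid Y_t]=m(Y_t),\qquad m(y)=\frac{\sum_x x\,p(x)e^{\langle x,y\rangle}}{\sum_x p(x)e^{\langle x,y\rangle}}.$$

A learned denoiser $\hat m$ is *local* if $\hat m_u(t,y)$ depends on $y$ only through $y_{u-1},y_u,y_{u+1}$. Any network applied to a sliding three-bar window is local, whatever its architecture. It has *error at most* $\Delta$ if
$$\mathbb E\|\hat m_u(t,Y_t)-m_u(Y_t)\|^2\le\Delta\qquad\text{for all }u\text{ and }t>0.$$
The expectation is under the unconditioned data, and the error includes the cost of locality. No smoothness is assumed. A *call* is one evaluation of one $\hat m_u$. We write $\beta_u(t,y)$ for the projection of $\hat m_u(t,y)$ onto $[-1,1]^n$. This projection cannot increase the error.

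**Rules and Their Rarity.** Given weights $w_u\ge0$, the target is
$$q(x)\propto p(x)\prod_{u=1}^{L-1}w_u(x_u,x_{u+1}),$$
which we assume is well defined. Weights in $\{0,1\}$ are hard rules. Other weights express rewards or measurements.

**Definition 1.** The rules have *rarity* $(M,\rho)$, where $M\ge1$, if $q_I\le Me^{\rho|I|}p_I$ pointwise for every interval $I$.

For example, take one-bar hard rules, and suppose each bar complies with probability at least $e^{-\rho}$ given the past. For independent bars the rarity is $(1,\rho)$. If $p\propto\prod_u\mu_u(x_u)\prod_u\chi_u(x_u,x_{u+1})$ with $1\le\chi_u\le B_0$, the rarity is $(B_0^4,\rho)$. Indeed, the conditional probability of compliance outside $I$ then varies with $X_I$ by at most a factor $B_0^4$.

## 3 Methodology: Staggered Denoising and Splicing

Ordinary sampling couples all bars, because information can move one bar in each of many steps. We first limit this movement and then use the resulting independence.

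### 3.1 Staggered Denoising

Give bar $u$ its own clock $s_u\ge0$, and write $Y_s=(Y_{u,s_u})_u$.

**Lemma 1.** For any deterministic clocks,
$$\mathbb E[X\mid Y_{u,t}:t\le s_u,\ 1\le u\le L]=m(Y_s).$$

*Proof.* The likelihood of $x$ is proportional to $\exp\sum_u(\langle x_u,Y_{u,s_u}\rangle-s_un/2)$. The second term does not depend on $x$. ∎

One bar can therefore be denoised while its neighbours wait. The learned denoiser remains reliable as long as the three clocks it sees are close together.

Fix $G\ge10^3$, $a\ge25$ and a step size $h>0$. Set
$$g=\log G,\qquad \eta=\min\Big\{\tfrac12,\sqrt{\tfrac{a}{100n}}\Big\},\qquad \tau_k=G^{-8}(1+\eta)^k.$$
Let $K$ be the first index with $\tau_K\ge10g$, and put $T=\tau_K$ and $r=2K+1$. Since $K\le1+9g/\log(1+\eta)$ and $\eta\ge1/(2\sqrt n)$,
$$T\le15g,\qquad r=O\big(g(1+\sqrt{n/a})\big),\qquad 4r+2\le200g\sqrt n.\tag{1}$$

The *staggered sampler* runs in phases $0,\dots,r$.

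- **Phase 0.** Draw independent $y_u\sim\mathcal N(0,\tau_0\mathbf I)$.
- **Phases $2k-1$ and $2k$, for $1\le k\le K$.** First the odd bars and then the even bars advance from $\tau_{k-1}$ to $\tau_k$. Each takes the fewest equal steps of length $h'\le h$, of the form
$$y_u\leftarrow y_u+h'\beta_u(\tau_k,y)+\sqrt{h'}\,\xi,\qquad \xi\sim\mathcal N(0,\mathbf I).$$
- **Phase $r$.** If $\beta_u(T,y)$ is within $\ell_1$ distance $G^{-2}$ of a point of $\{\pm1\}^n$, the *readout* $O_u$ is that point. Otherwise $O_u=\bot$.

The last phase declines to guess when the denoiser is unsure. A rare wrong guess could satisfy the rules cheaply, and conditioning would then amplify it.

The *cone* of an interval $I$ consists of the work done on bar $u$ in phase $\varphi$, for all pairs with $\operatorname{dist}(u,I)\le r-\varphi$. Adjacent bars never move together, so a cone contains all of its own inputs. It can be run alone, and it determines $O_I$.

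### 3.2 Hard Control by Splicing

**Preliminaries.** Let $J=\lceil L/(2r+1)\rceil$. Put $u_0=1$, $u_J=L$, and $u_j=j(2r+1)$ for $0<j<J$. The *segments* are $I_j=[u_{j-1},u_j]$. Every pair of adjacent bars lies in exactly one segment.

For $0<j<J$, the *anchor* $z_j$ is the record of all values in the cone of $\{u_j\}$. The anchors $z_0$ and $z_J$ are empty. The *bridge* $v_j$ records the rest of the cone of $I_j$.

The anchor cones are disjoint, so the anchors are independent. Given the anchors, the bridges are independent, and $v_j$ uses only $z_{j-1}$ and $z_j$. Any sample of one anchor can thus be joined to any sample of the next.

> **Algorithm 1: Spliced sampling with hard control**
>
> **Input:** denoiser $\hat m$, weights $w_u$, parameters $G,a,h$, pool size $N$.
>
> 1. For each $0\le j\le J$, generate independent anchors $z_j^1,\dots,z_j^N$.
> 2. For each $1\le j\le J$ and each pair $(i,i')$, generate a bridge between $z_{j-1}^i$ and $z_j^{i'}$ with fresh noise.
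> 3. Give that bridge the weight $W_j(i,i')=\prod_{u_{j-1}\le u<u_j}w_u(O_u,O_{u+1})$, or zero if a readout in $I_j$ is $\bot$.
> 4. By dynamic programming, draw $(i_0,\dots,i_J)$ with probability proportional to $\prod_jW_j(i_{j-1},i_j)$. Report failure if all these products vanish.
> 5. **Return** the readouts along the chosen path.

**Theoretical Property of the Sampling Control.** The algorithm considers $N^{J+1}$ pieces but generates only $JN^2$ segments. Each segment is an ordinary unconditioned sample, so the network is never steered away from the inputs on which it is accurate.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $X_1,\dots,X_L$ be a Markov chain under $p$, and let the rules have rarity $(M,\rho)$ with $0\le\rho\le1$. Let $0<\varepsilon<1$ and $G=10^3nLM/\varepsilon$. Suppose $\hat m$ is local and has error at most $G^{-a}$, where
$$a\ge C\big(1+(\rho^2n)^{1/3}\big).$$
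Run Algorithm 1 with $N=\lceil Me^{\rho(4r+2)}G^3\rceil$ and $h=G^{-4}N^{-2}$. Its output law, counting failure as an outcome, is within total variation distance $\varepsilon$ of $q$. It never returns a roll of weight zero, and it uses at most
$$G^{\,C(1+\rho\sqrt{n/a})}$$
calls, weight evaluations and arithmetic operations.

The proof is in Appendices A.1–A.3. The chain need not be stationary, and its transitions may have zeros.

For $\rho\le n^{-1/2}$ a constant $a$ is admissible, and both accuracy and cost are polynomial in $n,L,M,1/\varepsilon$. For constant $\rho$, taking $a$ of order $n^{1/3}$ gives cost $G^{O(n^{1/3})}$. By comparison, rejection sampling can need $e^{\rho L}$ trials, and tabulating the chain needs $4^n$ entries per transition.

**Pieces of Unbounded Length.** The accuracy required in Theorem 1 depends on $L$. For rarely violated rules, a weaker guarantee removes this dependence. Generate one piece. While some segment contains a violation or a $\bot$, redraw the noise of its bridge and its two anchors, and recompute that segment and its neighbours.

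**Theorem 2.** Let $p$ be arbitrary, $0<\varepsilon<1$ and $G=10^3n/\varepsilon$. Suppose $\hat m$ is local with error at most $G^{-28}$. Suppose the rules are hard, and each fails with $p$-probability at most $1/(10^3\sqrt n\log G)$. With $a=28$ and $h=G^{-6}$, the procedure above returns a roll obeying every rule after $O(LG^7)$ calls in expectation. Every event $E$ concerning two adjacent bars satisfies
$$\Pr(\text{output}\in E)\le2p(E)+\varepsilon.$$

The proof is in Appendix A.4. In particular, any unstated two-bar rule that the data always obey is broken at a given position with probability at most $\varepsilon$.

## 4 Challenges for Any Training-Free Control

Algorithm 1 pays for the rarity of a whole cone, although the data and the rules involve only adjacent bars. One might hope to pay for just two bars. The following theorem, proved in Appendix A.5, rules this out.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $0<\rho\le1$ and $\lambda\ge3\log n$, with $n\ge2$. Suppose that $\ell=\lfloor c\sqrt{n/\lambda}\rfloor$ satisfies $2\le\ell\le L$. There are fixed one-bar hard rules and a family of pairs $(p,\hat m)$ such that:

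1. every $p$ is Markov and gives the rules rarity $(1,\rho)$;
2. every $\hat m$ is local and has error at most $e^{-\lambda}$;
3. any randomized algorithm that accesses the pair only through calls to $\hat m$, and for every pair returns a roll in the support of $q$ with probability at least $1/2$, needs at least
$$\tfrac16e^{\rho\ell/3}-\ell$$
calls in the worst case.

The algorithm may query any input and use unlimited computation. The bound applies even to finding one compliant piece that the data could have produced.

With $\lambda=a\log G$, the $\rho$-dependent exponents in Theorems 1 and 3 differ by a factor $O(\log^{3/2}G)$. Suppose $G$ is polynomial in $n$ and $L\ge\sqrt n$. For a large constant $a$, the cost is polynomial when $\rho\le n^{-1/2}$ and superpolynomial when $\rho\ge n^{-1/2}\log^2n$. For constant $\rho$ and $a$ a large multiple of $n^{1/3}$, the optimal cost is $\exp(\widetilde\Theta(n^{1/3}))$.

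Some restriction on the memory of the data is also necessary, as we prove in Appendix A.6.

**Proposition 1.** Let $n\ge2$, and forbid one note in each bar. There are two laws $p^\pm$, both giving rarity $(4,\log2)$, that share a local denoiser of error at most $8n2^{-L/2}$. Their targets satisfy $\mathrm{TV}(q^+,q^-)\ge1-2^{1-L/2}$.

## 5 Limitations and Future Work

Our polynomials are large, and we report no experiments. The sampler needs binary data and an accurate local denoiser, so global musical structure would have to be supplied as conditioning. The lower bound uses artificial codes and general one-bar rules, and plain key constraints could be easier. We do not determine the optimal cost when $a$ is below the threshold of Theorem 1. It would also be useful to extend that theorem to real-valued sequences.

## 6 Conclusion

For Markov piano rolls and local denoisers, hard control can reproduce the conditioned data distribution even when compliant pieces are exponentially rare. At denoiser error $e^{-\lambda}$, in the range covered by Theorem 1, the cost is governed by the rarity of about $\sqrt{n/\lambda}$ consecutive bars. No black-box method can shorten this window by more than logarithmic factors.

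## References

- Chen, B., et al. (2024). Diffusion forcing: Next-token prediction meets full-sequence diffusion. *NeurIPS*.
- El Alaoui, A., Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- Fiat, A., Shamir, A. (1986). How to prove yourself. *CRYPTO*.
- Gottwald, G., Liu, S., Marzouk, Y., Reich, S., Tong, X. (2025). Localized diffusion models. arXiv:2505.04417.
- Guo, D., Shamai, S., Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Guo, Z., Tang, W., Xu, R. (2026). Conditional diffusion guidance under hard constraint. arXiv:2602.05533.
- Gupta, S., Jalal, A., Parulekar, A., Price, E., Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.
- Haeupler, B., Saha, B., Srinivasan, A. (2011). New constructive aspects of the Lovász local lemma. *J. ACM*.
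- Han, T. S., Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- Hu, F., Liu, G., Zhang, Y. F., Gao, X. (2025). Local diffusion models and phases of data distributions. arXiv:2508.06614.
- Kuntz, J., Crucinio, F., Johansen, A. (2022). Product-form estimators. *Statistics and Computing*.
- Moitra, A., Risteski, A., Rohatgi, D. (2026a). Steering diffusion models with quadratic rewards. arXiv:2602.16570.
- Moitra, A., Risteski, A., Rohatgi, D. (2026b). The tractability landscape of diffusion alignment. arXiv:2605.11361.
- Moser, R., Tardos, G. (2010). A constructive proof of the general Lovász local lemma. *J. ACM*.
- Neal, R., Beal, M., Roweis, S. (2003). Inferring state sequences for non-linear systems with embedded hidden Markov models. *NeurIPS*.
- Pachet, F., Roy, P. (2011). Markov constraints: Steerable generation of Markov sequences. *Constraints*.
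- Papa, S., et al. (2026). AsyncPatch diffusion. arXiv:2606.07079.
- Xi, W. (2026). When do local score models extrapolate across size? arXiv:2606.09705.
- Xun, Z., Gupta, S., Price, E. (2025). Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS*.
- Xun, Z., Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Zhu, T., Liu, H., Wang, Z., Jiang, Z., Zheng, Z. (2025). Efficient fine-grained guidance for diffusion model based symbolic music generation. *ICML*. arXiv:2410.08435.

## Appendix A: Proofs

Let $\omega$ record all values of $y$ in a run of the staggered sampler, and let $\hat P$ be its law. Under the *true* law $P$, we draw $X\sim p$ and fill the record with the values $Y_{u,t}$ at the corresponding clock times. The readouts are the same functions of $\omega$ under both laws. Write $\omega_I$ for the part of the record in the cone of $I$, and $P_I,\hat P_I$ for its two laws.

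### A.1 Accuracy within a cone

Let $\bar P_I$ be the law of the sampler on the cone of $I$ when phase 0 is drawn from $P$.

**Lemma 2.** Let $p$ be arbitrary, and let $\hat m$ be local with error at most $G^{-a}$. If the cone of $I$ meets $b$ bars, then
$$\mathrm{KL}(P_I\|\bar P_I)\le bn\,(G^{1-a/4}+h).\tag{2}$$
Moreover, for every $u$,
$$P(O_u\ne X_u)\le5nG^{-3}.\tag{3}$$

*Proof.* Order the steps of the cone by phase, then by bar, then by time. Consider a step of length $h'$ on bar $u$ in phase $2k-1$ or $2k$. Let $s$ be the clocks before this step, with clock zero outside the cone, and put $\beta=\beta_u(\tau_k,Y_s)$. Let $e^-$ and $e^+$ be the minimum mean squared errors for $X_u$ before and after the step.

The true increment is $h'X_u+\sqrt{h'}\xi$. Its expected conditional divergence from $\mathcal N(h'\beta,h'\mathbf I)$ equals $\frac{h'}2\mathbb E\|X_u-\beta\|^2$ minus the conditional mutual information between $X_u$ and the increment. By the I-MMSE identity (Guo et al., 2005), this information is half the integral of the minimum mean squared error over the step. It is therefore at least $h'e^+/2$. By Lemma 1, the step contributes at most
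$$\frac{h'}2\Big(\mathbb E\|m_u(Y_s)-\beta\|^2+e^--e^+\Big).\tag{4}$$
The minimum error for $X_u$ is at most $n$ and never increases. So the terms $e^--e^+$ sum to at most $n$ for each bar.

For the first term, put $F(y)=\|m_u(y)-\beta_u(\tau_k,y)\|^2\le4n$. Define $s'$ to equal $s$ on bars $u-1,u,u+1$ and $\tau_k$ elsewhere. Then $s\le s'$, and $\beta$ is unchanged by locality. Lemma 1 and Jensen's inequality give $\mathbb EF(Y_s)\le\mathbb EF(Y_{s'})$.

Given $X$, the laws of $Y_{s'}$ and $Y_{\tau_k}$ differ in at most $3n$ independent cells. Each of these has clock $(1-z)\tau_k$ for some $0\le z\le\eta$. The second moment of its likelihood ratio is
$$(1-z^2)^{-1/2}\exp\frac{\tau_kz^2}{1+z}\le e^{(1+T)\eta^2}.$$
The joint second moment is thus at most $e^{48ng\eta^2}\le G^{a/2}$. By Cauchy–Schwarz,
$$\mathbb EF(Y_{s'})\le G^{a/4}\sqrt{4n\,\mathbb EF(Y_{\tau_k})}\le2\sqrt n\,G^{-a/4}.$$
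Summing (4) by the chain rule, and using $T\le G$, proves (2).

For a cell $i$,
$$\mathbb E|X_i-m_i(Y_T)|=\mathbb E(X_i-m_i(Y_T))^2\le4e^{-T/2}\le4G^{-5},$$
where the first inequality compares $m_i$ with the sign of the observation. Hence
$$\mathbb E\|\beta_u(T,Y_T)-X_u\|_1\le\sqrt n\,G^{-a/2}+4nG^{-5}\le5nG^{-5}.$$
Markov's inequality gives (3). ∎

### A.2 Multiplicative accuracy

In this subsection and the next, assume the hypotheses of Theorem 1. Put
$$M_*=Me^{\rho(4r+2)},\qquad \zeta=\frac1{GN^2}.$$
By (1), $\log(1/h)=O(g(1+\rho\sqrt{n/a}))$. The hypothesis on $a$ gives $\rho\sqrt{n/a}\le a/C^{3/2}$. So for large $C$ we have $G^{1-a/4}\le h$, and (2) becomes
$$\mathrm{KL}(P_I\|\bar P_I)\le2nLh\le\frac{\zeta}{500G^2}.\tag{5}$$
The last bound in (1) also gives $\log(1/\zeta)\le G^2$.

Let $f_I$ be the density, relative to $\hat P_I$, of the measure $P(\omega_I\in\cdot\,,\ X_I=O_I)$. It vanishes whenever $O_I$ contains $\bot$. Call $\omega_I$ *bad* if $O_I$ contains no $\bot$ and $|\log f_I|>3/G$.

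**Lemma 3.** For every interval $I$, the record $\omega_I$ is bad with probability at most $\zeta$, under both $P$ and $\hat P$.

*Proof.* Factor $f_I=f^{(0)}f^{(1)}f^{(2)}$, where
$$f^{(0)}=\frac{d\bar P_I}{d\hat P_I},\qquad f^{(1)}=\frac{dP_I}{d\bar P_I},\qquad f^{(2)}=P(X_I=O_I\mid\omega_I).$$

*Initialization.* Let $E_0$ be the event that some phase-0 coordinate in the cone exceeds $G^{-2}$ in absolute value. Under either law, its probability is at most $2nLe^{-G^4/8}\le\zeta/100$. The factor $f^{(0)}$ is an average over $x$ of $\exp\sum_i(x_iy_i-\tau_0/2)$, where $y$ lists those coordinates. Outside $E_0$ we therefore have $|\log f^{(0)}|\le nL(G^{-2}+G^{-8})\le1/G$.

*Denoising.* Let $E_1=\{|\log f^{(1)}|>1/G\}$. On this event,
$$\big(\sqrt{f^{(1)}}-1\big)^2\ge\frac{\max\{f^{(1)},1\}}{9G^2}.$$
The $\bar P_I$-mean of the left side is at most the divergence in (5). So $E_1$ has probability at most $\zeta/50$ under both $P_I$ and $\bar P_I$.

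*Readout.* Let $E_2$ be the event
$$\sum_{u\in I}\big\|\mathbb E_P[X_u\mid\omega_I]-\beta_u(T,y)\big\|_1>\frac1{2G}.$$
By Lemma 1 and Jensen's inequality, each summand has $P$-mean at most $\sqrt n\,G^{-a/2}$. Hence $P(E_2)\le2GL\sqrt n\,G^{-a/2}\le\zeta/100$. Outside $E_2$, if no readout is $\bot$, a union bound over cells gives
$$1-f^{(2)}\le\frac12\sum_{u\in I}\big\|\mathbb E_P[X_u\mid\omega_I]-O_u\big\|_1\le\frac1{4G}+\frac{L}{2G^2}\le\frac1{2G}.$$
Thus $|\log f^{(2)}|\le1/G$.

Every bad record lies in $E_0\cup E_1\cup E_2$, which proves the claim for $P$. Under $\hat P$, this union has probability at most
$$\hat P(E_0)+e^{1/G}\bar P_I(E_1)+e^{2/G}P(E_2)\le\zeta.\qquad∎$$

### A.3 Proof of Theorem 1

**Step 1: The target as a law on records.** Define $Q$ like $P$, but with $X\sim q$. The noise is independent of $X$. So $Q(E)\le Me^{\rho|I|}P(E)$ for every event $E$ determined by the bars and noise in an interval $I$. Applying this to three bars and using (3),
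$$Q(O\ne X)\le LMe^3\cdot5nG^{-3}\le G^{-2}.$$
Let $Q'$ be the law of $\omega$ under $Q$, conditioned on $O=X$. Under $Q'$, the law of $O$ is within $G^{-2}$ of $q$.

Under $P$, condition on $X_{u_j}$. By the Markov property, three families are independent: the bars and noise left of $u_j$, the noise at $u_j$, and the bars and noise right of $u_j$. The anchor $z_j$ consists of one function of each family. The left and right families therefore remain independent given $(X_{u_j},z_j)$.

It follows that the density of $(X,\omega)$ is the product of the densities of $(X_{I_j},\omega_{I_j})$, divided by those of $(X_{u_j},z_j)$ for $0<j<J$. The density of $\hat P$ factors in the same way, without $X$. Evaluating at $X=O$ gives
$$\phi:=\frac{dQ'}{d\hat P}\ \propto\ \prod_uw_u(O_u,O_{u+1})\cdot\frac{\prod_{j=1}^Jf_{I_j}}{\prod_{j=1}^{J-1}f_{\{u_j\}}}.\tag{6}$$
Here $0/0=0$, and $\phi=0$ if a readout is $\bot$.

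**Step 2: Comparison with ideal weights.** Each index path $\mathbf i=(i_0,\dots,i_J)$ selects a record $\omega_{\mathbf i}$ of law $\hat P$. Consider an ideal algorithm that uses the same pools but chooses $\mathbf i$ in proportion to $\phi(\omega_{\mathbf i})$.

By Lemma 3, the probability that any generated anchor or segment is bad is at most $2JN^2\zeta\le2L/G$. Suppose none is bad. By (6), the ideal and actual path weights then agree up to a common constant and a factor in $[e^{-6J/G},e^{6J/G}]$. The two choices differ by at most $12J/G$ in total variation. The output laws of the two algorithms are therefore within $14L/G$.

**Step 3: Truncation.** Define
$$S=N^{-(J+1)}\sum_{\mathbf i}\phi(\omega_{\mathbf i}).$$
Let $\mu$ be the law of the ideal choice given the pools, with failure when $S=0$. For every set $A$ of outcomes, $Q'(A)=\mathbb E[S\mu(A)]$. Consequently
$$\mathrm{TV}(\mathbb E\mu,Q')\le\mathbb E(1-S)_+.\tag{7}$$

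By (6), $Q'$ is Markov along the anchors. Let $\psi_j$ and $\pi_j$ be the densities of $\omega_{I_j}$ and $z_j$ under $Q'$, relative to $\hat P$. Then $\phi=\prod_{j=1}^J\phi_j$, where $\phi_j=\psi_j/\pi_{j-1}$ is the transition density of $(v_j,z_j)$ given $z_{j-1}$.

The cone of a segment meets at most $4r+2$ bars, and $Q(O=X)\ge1/2$. Rarity therefore gives $\psi_j\le2M_*f_{I_j}$. By Lemma 3, we have $\psi_j\le4M_*$ except with $Q'$-probability at most $2M_*\zeta$. Also $Q'(\pi_{j-1}<1/G)\le1/G$.

Put $\Lambda=4M_*G$ and
$$\phi'=\prod_j\phi_j\mathbf 1\{\phi_j\le\Lambda\},$$
and define $S'\le S$ by replacing $\phi$ with $\phi'$. The preceding bounds give
$$1-\mathbb ES'\le J(2M_*\zeta+1/G)\le3L/G.\tag{8}$$

**Step 4: Second moment.** Let two index paths agree exactly on $A\subseteq\{0,\dots,J\}$. If $A$ is empty, their records are independent. In general,
$$\mathbb E[\phi'(\omega_{\mathbf i})\phi'(\omega_{\mathbf i'})]\le\Lambda^{|A|}.$$
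To see this, condition on $\omega_{\mathbf i}$ and remove the factors of $\phi'(\omega_{\mathbf i'})$ in the order $j=J,\dots,1$. If $j\in A$, bound the factor by $\Lambda$. If $j\notin A$, that path's $(v_j,z_j)$ is freshly drawn given $\omega_{\mathbf i}$ and its own earlier variables, so the factor has conditional mean at most one. Finally, $\mathbb E\phi'(\omega_{\mathbf i})\le1$.

Two uniformly random index paths agree at each position independently with probability $1/N$. Since $(J+1)\Lambda/N\le8L/G^2$,
$$\operatorname{Var}S'\le(1+\Lambda/N)^{J+1}-1\le16L/G^2.$$
With (8), this bounds the right side of (7) by $7L/G$.

Adding the errors, the output is within $G^{-2}+21L/G\le\varepsilon$ of $q$. The number of calls is $O(N^2L(K+T/h))$. The remaining work is larger by at most a factor $O(n)$. By (1), both are $G^{O(1+\rho\sqrt{n/a})}$. ∎

### A.4 Proof of Theorem 2

We use the following form of the results of Moser and Tardos (2010) and Haeupler et al. (2011). Consider finitely many undesirable events determined by independent variables. Suppose each shares variables with at most two others and has probability at most $x(1-x)^2$. Repeatedly resample the variables of an undesirable event that occurs. Then each event is resampled at most $x/(1-x)$ times in expectation. Moreover, an event sharing variables with at most $k$ undesirable events has final probability at most $(1-x)^{-k}$ times its original probability.

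By (1), $(4r+2)n\le G^2/100$. By convexity, replacing the true initialization with the Gaussian one adds at most $\tau_0/2$ per cell to the divergence in (2). So each segment satisfies $\mathrm{KL}(P_{I_j}\|\hat P_{I_j})\le G^{-4}$. By Pinsker's inequality and (3), the law of $O_{I_j}$ under $\hat P$ is within $1/G$ of $p_{I_j}$.

A segment contains at most $2r+1\le100g\sqrt n$ rules. It therefore contains a violation or a $\bot$ with probability at most $1/10+1/G\le1/8$.

Take the noises of the anchors and bridges as the independent variables, and let $x=1/5$. Then $x(1-x)^2>1/8$. There are at most $J/4$ resamplings in expectation, each recomputing at most three segments at $O(G^7)$ calls per bar. The event $E$ lies within one segment, so its final probability is at most
$$(5/4)^3\big(p(E)+1/G\big)\le2p(E)+\varepsilon.\qquad∎$$

### A.5 Proof of Theorem 3

We use the following observation.

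**Lemma 4.** Let two laws of $(U,Y)$, with $|U|\le1$, be at total variation distance $\theta$. The excess squared risk of any $[-1,1]$-valued estimator of $U$ differs between them by at most $8\theta$.

*Proof.* Squared errors lie in $[0,4]$. So the risk of the estimator and the minimum risk each change by at most $4\theta$. ∎

The lower bound is trivial if $\rho\ell\le1$, so assume $\rho\ell>1$. Put
$$n'=\lfloor n/2\rfloor,\quad k=\lceil2/\rho\rceil,\quad \mathcal A=\{1,\dots,k\}^\ell,\quad D=\sqrt{8n'\lambda},\quad t_i=20Di/n'.$$
We have $k\le3/\rho\le3\ell$. For small enough $c$, the hypotheses imply that $n$ is large and that
$$t_{2\ell+1}\le\tfrac14,\qquad D\ge4\lambda,\qquad \log(2k|\mathcal A|)\le D.$$

**Step 1: Codes that become readable at prescribed times.** For a uniform input $x\in\{\pm1\}^{n'}$ observed as $y=tx+B_t$, the information density is
$$\imath(x,y)=\sum_b(x_by_b-\log\cosh y_b).$$
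Write its mean as $n'\mathcal I(t)$. For $t\le1/4$, the I-MMSE identity gives
$$\mathcal I'(t)=\tfrac12\big(1-\mathbb E\tanh^2(t+\sqrt t\,\xi)\big)\in[\tfrac14,\tfrac12].$$
In this range $\imath$ is $\sqrt{n'}$-Lipschitz in the standardized noise. By Gaussian concentration, each one-sided deviation of size $D$ has probability at most $e^{-4\lambda}$.

For $1\le i\le2\ell$, let $H_i$ be the least multiple of $k|\mathcal A|$ that is at least $e^{n'\mathcal I(t_i)+2D}$. Since $n'(\mathcal I(t_{i+1})-\mathcal I(t_i))\ge5D$,
$$\log(H_i|\mathcal A|)\le n'\mathcal I(t_{i+1})-2D.\tag{9}$$

Put $\theta=2n^{3/2}e^{-2\lambda}$. We claim that there is an injective code $\mathcal C_i:\mathcal A\times\{1,\dots,H_i\}\to\{\pm1\}^{n'}$ with the following properties, for a uniform *key* in $\mathcal A$ and a uniform *index*.

- **Hidden for $t\le t_i$.** For each cell $b$, the law of $(x_b,y)$ given the key is, on average over keys, within total variation distance $\theta$ of its law for a uniform input.
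- **Readable for $t\ge t_{i+1}$.** The key and index can be decoded from $y$ with error probability at most $\theta$.

Earlier observations can be simulated from later ones, so it suffices to consider $t_i$ and $t_{i+1}$. Draw all codewords independently and uniformly.

For hiding, let $\mathcal L$ be the likelihood ratio of $(x_b,y)$ under the transmitted word, relative to a uniform input. It equals twice the exponential of the information density of the other cells. Hence $\mathcal L\le2^{n'}$ always, and $\mathcal L\le2e^{n'\mathcal I(t_i)+D}$ except with probability $e^{-4\lambda}$. The likelihood ratio of each other codeword has conditional mean one. By Jensen's inequality, the expected KL divergence is at most
$$\mathbb E\log(1+\mathcal L/H_i)\le2e^{-D}+ne^{-4\lambda}\le2ne^{-4\lambda}.$$
By Pinsker's inequality, the expected total variation distance is at most $\sqrt n\,e^{-2\lambda}$.

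For reading, look for a unique word with $\imath\ge n'\mathcal I(t_{i+1})-D$. An independent word has $\mathbb Ee^{\imath}=1$. By (9), the expected error is at most $e^{-4\lambda}+e^{-D}$.

The sum of this error and the $n'$ hiding distances has expectation at most $\theta/2$. There are at most $e^{n'/8}$ words, so a repeated word has probability at most $e^{n'/4}2^{-n'}<1/2$. Markov's inequality now proves the claim. Fix these codes and give them to the algorithm.

**Step 2: Data and rules.** Divide each of the first $\ell$ bars into two *slots* of $n'$ cells, and fix all remaining cells to $-1$. Bar $u$ holds slots $u$ and $2\ell+1-u$. Consecutive slots thus run from left to right and back again.

Slot $i$ contains $\mathcal C_i(\kappa_i,\iota_i)$. The key $\kappa_1$ and all indices $\iota_i$ are independent and uniform. For $i\le\ell$, identify the residue of $\iota_i$ modulo $k|\mathcal A|$ with a pair $(s_i,e_i)\in\{1,\dots,k\}\times\mathcal A$. Set
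$$\kappa_{i+1}=\Pi_{i,\kappa_i,s_i}(e_i)\quad(i\le\ell),\qquad \kappa_{i+1}=\kappa_i\quad(i>\ell).$$
The maps $\Pi_{i,\kappa,s}$ are permutations of $\mathcal A$. Their choices index the family.

The second slot of every bar $u\le\ell$ has key $\kappa_{\ell+1}$. The rule for that bar requires both slots to be codewords, and
$$s_u\ne(\kappa_{\ell+1})_u.$$
This can be checked from the bar alone, without the permutations.

For every choice of permutations, the variables $\kappa_1,\dots,\kappa_{\ell+1},s_1,\dots,s_\ell$ are independent and uniform. Bar $u$ encodes exactly $(\kappa_u,s_u,\kappa_{u+1},\kappa_{\ell+1})$, together with independent private randomness. So $p$ is Markov.

Given the bars in an interval $I$, the rules outside $I$ hold independently, each with probability $1-1/k$. Therefore
$$q_I\le(1-1/k)^{-|I|}p_I\le e^{\rho|I|}p_I.$$

**Step 3: The denoiser.** Predict the fixed cells exactly. On slot $i\ge2$, define the output as follows.

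- (a) For $t\le t_i$, output $\tanh(y)$ cellwise.
- (b) For $t_i<t\le t_{i+1}$, decode slot $i-1$ and compute the implied key $\kappa_i$. Output the posterior mean of slot $i$ given that key and its own observation.
- (c) For $t>t_{i+1}$, output the decoded word.

On slot 1, use the posterior mean given its own observation for $t\le t_2$, and use (c) afterwards. This denoiser is local, and one call can be answered with at most one forward evaluation of a permutation.

Fix a cell $U$ of slot $i$. Its denoiser error equals its excess squared risk. In case (c), this is at most $4\theta$.

If $t\le t_{i+1}$, replace the observations of slots $2\ell,2\ell-1,\dots,i+1$, in that order, by independent observations of uniform inputs. When a slot is replaced, it depends on the remaining variables only through its key, which is uniform. Each replacement therefore costs at most $\theta$ in total variation.

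In case (a), also replace $U$ and the observation of slot $i$ by their uniform-input versions. The output $\tanh(y)$ is then optimal. In case (b), the estimator using the true key has at most the Bayes risk under the modified law, and ours differs from it with probability at most $\theta$. The estimator for slot 1 is optimal under the modified law.

By Lemma 4, every cell has error at most $(16\ell+4)\theta$. The error per bar is thus at most $40\ell n^{5/2}e^{-2\lambda}\le n^3e^{-2\lambda}\le e^{-\lambda}$.

**Step 4: Counting queries.** Choose the permutations independently and uniformly. Simulate an algorithm making $R$ calls by forward permutation queries. Then decode its output and make $\ell$ further queries to verify its chain of keys. Put $R'=R+\ell$, and suppose $R'<\frac16e^{\rho\ell/3}$. Then $R'\le|\mathcal A|/2$, so each fresh answer is uniform on a set of at least $|\mathcal A|/2$ values.

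Call a fresh answer a *coincidence* if it equals an earlier answer or a key already used in a query. The probability of any coincidence is at most $4R'^2/|\mathcal A|$.

Without coincidences, the queries forming a valid chain must first occur in the order $1,\dots,\ell$. Moreover, each key is the answer to at most one distinct query. So when a fresh query at level $\ell$ is made, tracing its key backwards determines at most one sequence $(s_1,\dots,s_\ell)$. Its answer satisfies all the rules for that sequence with probability at most
$$2(1-1/k)^\ell\le2e^{-\rho\ell/3}.$$

Since $|\mathcal A|\ge2^\ell\ge e^{2\rho\ell/3}$, the success probability is at most
$$4R'^2e^{-2\rho\ell/3}+2R'e^{-\rho\ell/3}<\tfrac19+\tfrac13<\tfrac12.$$
Hence the algorithm succeeds with probability below $1/2$ for some choice of permutations. ∎

### A.6 Proof of Proposition 1

Require the first cell of every bar to be $-1$. Let $p_0$ be uniform on all rolls, and let $q_0$ be uniform on compliant rolls. Let $\nu^\pm$ be $q_0$ conditioned on the product of the second cells of all bars being $\pm1$. With $\theta=2^{-L/2}\le1/2$, put
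$$p^\pm=(1-\theta)p_0+\theta\nu^\pm.$$

The cellwise denoiser $\tanh$ is exact for $p_0$. By Lemma 4, it has error at most $8n\theta$ for both $p^\pm$.

The target $q^\pm$ is a mixture of $q_0$ and $\nu^\pm$. The weight of $\nu^\pm$ is $\theta/(\theta+(1-\theta)2^{-L})\ge1-\theta$. Since $\nu^+$ and $\nu^-$ have disjoint supports, $\mathrm{TV}(q^+,q^-)\ge1-2\theta$. Finally, $q^\pm\le2q_0$, so
$$q_I^\pm\le2\cdot2^{|I|}(p_0)_I\le4\cdot2^{|I|}p_I^\pm.\qquad∎$$
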